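# Existence of Distance-based Equilibria in Infinite and Discontinuous Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In a distance-based equilibrium, each player responds to all opponent profiles within a given radius of the actual one, for instance by maximizing her worst-case payoff or by minimizing her worst-case regret. Earlier existence theorems assume finite action sets or continuous payoffs. We show that a positive radius makes both assumptions unnecessary when the metric is bounded and some power of it is jointly convex. If action spaces are compact and the metric is weakly continuous, as Wasserstein metrics are, then every bounded Borel game has approximate equilibria of both kinds. Exact ones exist if each payoff is upper semicontinuous in the player's own action, although such games may have no approximate Nash equilibrium. For arbitrary action sets and finitely supported strategies we obtain a characterization: approximate equilibria exist for all bounded payoffs and all positive radii if and only if at most one action set fails to be totally bounded. We also correct the original existence theorem, which fails for best-case responses and for general metrics.

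## 1. Introduction

A player seldom knows the exact strategies of her opponents. Acar and Meir (2020) model this by giving each player a ball of radius $r$ around the opponents' mixed profile, together with a rule for deciding under strict uncertainty. The worst case, the best case and the worst-case regret give rise to $W_r$-, $B_r$- and $WR_r$-equilibria. Their existence theorem states that every finite game has equilibria of all three kinds.

The closest later work is by Lanzetti et al. (2025), who study the worst-case notion under the name *strategically robust equilibrium*. They prove existence for compact action spaces, continuous payoffs and continuously varying belief sets (their Theorem 1), and in particular for Wasserstein balls (their Corollary 1). They obtain pure equilibria in concave games (their Theorem 3). Feik et al. (2026) treat convex aggregative games, again with continuous costs. In these works robust equilibria exist under the classical hypotheses for Nash or Wardrop equilibria.

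We show that much weaker hypotheses suffice. With discontinuous payoffs, even approximate Nash equilibria may fail to exist (Sion and Wolfe 1957), and separate continuity does not repair existence (Vieille 1996; Levy 2020). The known remedies restrict the discontinuities (Dasgupta and Maskin 1986; Reny 1999), modify the payoffs (Simon and Zame 1990; Bich 2019), or admit finitely additive strategies (Khan, Pedersen and Stinchcombe 2026). In the distance-based model, any positive amount of uncertainty already smooths out the dependence on the opponents, however irregular it is.

**Contribution and paper structure.** Sections 2 and 3 set up the model. We call a metric *convex* if it is bounded and some power of it is jointly convex. Our two main results concern convex metrics, finitely many players and positive radii.

- **Existence without continuity** (Theorem 3, Section 4). Let the action spaces be compact metric spaces and the metrics weakly continuous. Every bounded Borel game has approximate $W_r$- and $WR_r$-equilibria. Exact ones exist if each payoff is upper semicontinuous in the player's own action. They can be taken pure if, in addition, the action sets are convex subsets of Euclidean spaces and each payoff is concave in the player's own action. The same holds for the Wasserstein belief sets of Lanzetti et al. (Corollary 4). We make no claim for their abstract belief sets.
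- **The exact replacement for finiteness** (Theorem 10, Section 6). Let the action sets be arbitrary and the mixed strategies finitely supported. Approximate equilibria exist for all bounded payoffs and all positive radii if and only if at most one action set is not totally bounded.

Section 5 contains four examples. Two of them show that the theorem of Acar and Meir needs correcting as stated. First, $B_r$-equilibria need not exist under the Euclidean metric, so we treat the best case through equilibria in beliefs. Second, $W_r$- and $WR_r$-equilibria need not exist under a non-convex metric. The third example concerns auctions with arbitrary tie-breaking, and the fourth supplies the obstruction used in Theorem 10.

## 2. Preliminaries and Notation

A game is a triple $\mathcal G=(N,A,u)$ with $N=\{1,\dots,n\}$, $n\ge2$, a nonempty set $A=A_1\times\dots\times A_n$, and **bounded** payoffs $u_i:A\to\mathbb R$. We write $\Pi_i$ for the set of mixed strategies of player $i$.

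**Definition 1.** In an *abstract game*, the $A_i$ are arbitrary sets and $\Pi_i$ consists of the finitely supported distributions on $A_i$. In a *compact game*, the $A_i$ are compact metric spaces, the $u_i$ are Borel, and $\Pi_i$ consists of all Borel probability measures on $A_i$.

A finite game is of both types. We identify an action with its point mass, extend bounded functions to mixed strategies by taking expectations, and put $\Pi_{-i}=\prod_{j\ne i}\Pi_j$. A profile $\pi$ is an *$\varepsilon$-Nash equilibrium* if $u_i(\pi)\ge u_i(x,\pi_{-i})-\varepsilon$ for all $i$ and $x\in\Pi_i$.

The total variation distance is $\mathrm{TV}(x,y)=\sup_S|x(S)-y(S)|$. If $f$ takes values in an interval of length $c$, then $|f(x)-f(y)|\le c\,\mathrm{TV}(x,y)$.

The proofs use Kakutani's fixed point theorem, the Hahn–Banach theorem, the infinite Ramsey theorem, and two standard facts about probability measures on a compact metric space. Every sequence of them has a weakly convergent subsequence. If $x^k\to x$ weakly and $f$ is bounded and upper semicontinuous, then $\limsup_k f(x^k)\le f(x)$.

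## 3. Distance-based Equilibria

### Distance-based uncertainty

**Definition 2.** A metric $d_j$ on $\Pi_j$ is *convex* if it is bounded and there is $p\ge1$ such that
$$d_j\big(tx+(1-t)x',\,ty+(1-t)y'\big)^p\le t\,d_j(x,y)^p+(1-t)\,d_j(x',y')^p \tag{1}$$
for all $x,x',y,y'\in\Pi_j$ and $t\in[0,1]$. In a compact game, $d_j$ is *weakly continuous* if $d_j(x^k,x)\to0$ whenever $x^k\to x$ weakly.

Every bounded metric induced by a norm is convex, including the Euclidean and total variation metrics. So is the Hellinger metric, and so is the $p$-Wasserstein metric of a bounded ground metric for $1\le p<\infty$. On a compact space the latter is also weakly continuous.

**Except in Proposition 6, all metrics $d_j$ are convex and all radii are positive.** Inequality (1) persists when $p$ increases, so we use one exponent $p$ and one upper bound $D$ for all the metrics. Any $x,y\in\Pi_j$ have a common part of mass $1-\mathrm{TV}(x,y)$, so (1) gives
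$$d_j(x,y)^p\le D^p\,\mathrm{TV}(x,y). \tag{2}$$
In particular, weak continuity is automatic for finite action sets.

Fix $q\in[1,\infty]$ and let $d(\pi_{-i},\sigma)$ be the $q$-norm of the vector $(d_j(\pi_j,\sigma_j))_{j\ne i}$. Given radii $r=(r_1,\dots,r_n)$, the *belief set* of player $i$ is
$$\mathcal B_i(\pi)=\{\sigma\in\Pi_{-i}: d(\pi_{-i},\sigma)\le r_i\}.$$
The choice $q=\infty$ gives a product of balls. The choice $q=2$ with Euclidean $d_j$ gives the Euclidean ball of profiles.

### Local responses

Let $M_i(\sigma)=\sup_{x\in\Pi_i}u_i(x,\sigma)$. The three decision rules evaluate $x\in\Pi_i$ by
$$
\begin{aligned}
V_i^{W}(x,\pi_{-i})&=\inf_{\sigma\in\mathcal B_i(\pi)}u_i(x,\sigma),\\
V_i^{WR}(x,\pi_{-i})&=\inf_{\sigma\in\mathcal B_i(\pi)}\big(u_i(x,\sigma)-M_i(\sigma)\big),\\
V_i^{B}(x,\pi_{-i})&=\sup_{\sigma\in\mathcal B_i(\pi)}u_i(x,\sigma).
\end{aligned}
$$
Thus $-V_i^{WR}$ is the worst-case regret. In abstract games we also use
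$$V_i^{\bar B}(x,\pi_{-i})=\sum_{a}x(a)\,V_i^B(a,\pi_{-i}).$$
A strategy maximizes $V_i^{\bar B}$ exactly when each action in its support is a best-case best response. This is the idea of an equilibrium in beliefs (Crawford 1990).

The following estimate requires no regularity of the payoffs. Its device of mixing a belief with the center of a ball is familiar in distributionally robust optimization; see, e.g., Guo (2026, Lemma 6.16).

**Lemma 1.** *Let $|u_i|\le K$ and $\star\in\{W,WR,\bar B\}$. Then $V_i^\star$ is concave in its first argument, and*
$$|V_i^\star(x,\pi_{-i})-V_i^\star(x',\pi'_{-i})|\le 2K\,\mathrm{TV}(x,x')+\frac{4K(n-1)p}{r_i}\,d(\pi_{-i},\pi'_{-i}).$$

*Proof.* As a function of $x$, each of these values is affine or an infimum of affine functions, hence concave. The first term of the bound follows from $|u_i(x,\sigma)-u_i(x',\sigma)|\le2K\,\mathrm{TV}(x,x')$ and, for $\bar B$, from $|V_i^B|\le K$.

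For the second term, let $\delta=d(\pi_{-i},\pi'_{-i})$ and $t=1-(r_i/(r_i+\delta))^p$. Bernoulli's inequality gives $t\le p\delta/r_i$. For $\sigma\in\mathcal B_i(\pi)$ define $\sigma'_j=(1-t)\sigma_j+t\pi'_j$. Applying (1) in each coordinate,
$$d(\pi'_{-i},\sigma')\le(1-t)^{1/p}\,d(\pi'_{-i},\sigma)\le\frac{r_i}{r_i+\delta}(r_i+\delta)=r_i .$$
So $\sigma'\in\mathcal B_i(\pi')$. Changing one coordinate at a time gives
$$|u_i(x,\sigma)-u_i(x,\sigma')|\le2K(n-1)t\qquad\text{for all }x,$$
and hence the same bound on $|M_i(\sigma)-M_i(\sigma')|$. The roles of $\pi$ and $\pi'$ are symmetric, so taking infima or suprema proves the claim. ∎

The second term will be used only through the following consequence.

> **(E)** For every $\eta>0$ there is $\delta>0$ such that $d(\pi_{-i},\pi'_{-i})\le\delta$ implies $|V_i^\star(x,\pi_{-i})-V_i^\star(x,\pi'_{-i})|\le\eta$ for all $x\in\Pi_i$.

### Equilibrium

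**Definition 3.** A profile $\pi$ is an *$\varepsilon$-$\star_r$-equilibrium* if $V_i^\star(\pi_i,\pi_{-i})\ge V_i^\star(x,\pi_{-i})-\varepsilon$ for all $i$ and $x\in\Pi_i$. For $\varepsilon=0$ it is a *$\star_r$-equilibrium*.

For finite games, $\varepsilon=0$ and $\star\in\{W,B,WR\}$, these are the notions of Acar and Meir.

## 4. Existence Results

We begin with approximate equilibria. Given Lemma 1, the argument is a finite approximation of the kind used by Wald (1950) and Tijs (1981).

**Proposition 2.** *Consider an abstract or compact game in which $(\Pi_j,d_j)$ is totally bounded for all but at most one $j$. For every $\varepsilon>0$ it has an $\varepsilon$-$W_r$-equilibrium and an $\varepsilon$-$WR_r$-equilibrium. If it is abstract, it also has an $\varepsilon$-$\bar B_r$-equilibrium.*

*Proof.* Write $V_i$ for the value in question, and suppose that $\Pi_1,\dots,\Pi_{n-1}$ are totally bounded. Choose $\delta$ so that (E) holds with $\eta=\varepsilon/3$ for every player.

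Given a nonempty totally bounded set $Z_i\subseteq\Pi_{-i}$, construct a set $P_i\subseteq\Pi_i$ as follows. Take a finite $\delta$-net of $Z_i$. For each net point $z$ choose $x_z$ with $V_i(x_z,z)\ge\sup_xV_i(x,z)-\varepsilon/3$. Let $P_i$ be the convex hull of these strategies. It is a finite-dimensional compact convex set, and by (2) it is also compact under $d_i$.

Apply the construction first to $Z_n=\prod_{j<n}\Pi_j$, and then, for each $i<n$, to
$$Z_i=\Big(\prod_{j<n,\ j\ne i}\Pi_j\Big)\times P_n .$$
By Lemma 1 and (2), each $V_i$ is continuous on $P_1\times\dots\times P_n$ and concave in the strategy of player $i$. Kakutani's theorem gives a profile $\pi$ in this product such that each $\pi_i$ maximizes $V_i(\cdot,\pi_{-i})$ over $P_i$.

Since $\pi_{-i}\in Z_i$, some net point $z$ is within $\delta$ of it. For every $x\in\Pi_i$,
$$V_i(x,\pi_{-i})\le V_i(x,z)+\tfrac\varepsilon3\le V_i(x_z,z)+\tfrac{2\varepsilon}3\le V_i(x_z,\pi_{-i})+\varepsilon\le V_i(\pi_i,\pi_{-i})+\varepsilon. \qquad∎$$

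Our first main result follows by passing to a limit.

**Theorem 3.** *Consider a compact game with convex, weakly continuous metrics and positive radii. Let $\star\in\{W,WR\}$.*

*(a) For every $\varepsilon>0$ there is an $\varepsilon$-$\star_r$-equilibrium.*

*(b) If $u_i(\cdot,a_{-i})$ is upper semicontinuous for all $i$ and $a_{-i}$, there is a $\star_r$-equilibrium.*

*(c) If, in addition to (b), each $A_i$ is a convex subset of a Euclidean space and each $u_i(\cdot,a_{-i})$ is concave, there is a pure $\star_r$-equilibrium.*

*Proof.* (a) Weak compactness and weak continuity make every $(\Pi_j,d_j)$ compact, so Proposition 2 applies.

(b) Write $V_i=V_i^\star$. For fixed $\sigma$, the bounded function $a_i\mapsto u_i(a_i,\sigma)$ is upper semicontinuous by the reverse Fatou lemma. Therefore $x\mapsto u_i(x,\sigma)$ is weakly upper semicontinuous. Adding constants and taking infima preserve this property, so $V_i(\cdot,\pi_{-i})$ has it too.

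Now let $\pi^k\to\pi$ weakly in every coordinate. By (E), the functions $V_i(\cdot,\pi^k_{-i})$ converge uniformly to $V_i(\cdot,\pi_{-i})$. Hence, for every $x\in\Pi_i$,
$$\limsup_k V_i(\pi^k_i,\pi^k_{-i})\le V_i(\pi_i,\pi_{-i}),\qquad \lim_kV_i(x,\pi^k_{-i})=V_i(x,\pi_{-i}). \tag{3}$$
By (a), choose a $(1/k)$-$\star_r$-equilibrium $\pi^k$ for each $k$, and pass to a weakly convergent subsequence. By (3), its limit is a $\star_r$-equilibrium.

(c) For a pure profile $a$, let $R_i(a)$ be the set of maximizers of $V_i(\cdot,a_{-i})$ over $A_i$. On $A_i$ this function is an infimum of concave upper semicontinuous functions, so $R_i(a)$ is nonempty, compact and convex. By (3), $R_i$ has a closed graph. Kakutani's theorem gives a profile $a$ with $a_i\in R_i(a)$ for all $i$.

If $x\in\Pi_i$ has mean $\bar x\in A_i$, Jensen's inequality gives $u_i(x,\sigma)\le u_i(\bar x,\sigma)$ for every $\sigma$. Thus $V_i(x,a_{-i})\le V_i(\bar x,a_{-i})\le V_i(a_i,a_{-i})$, and mixed deviations are not profitable either. ∎

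The hypothesis in (b) cannot simply be dropped, since a payoff that depends only on the player's own action need not attain its supremum. Proposition 8 will show that positivity of the radii cannot be dropped either.

Lanzetti et al. allow beliefs under which the opponents are correlated. The theorem carries over to their model.

**Corollary 4.** *Consider a compact game with positive radii. Let $1\le p<\infty$, and let $\mathsf w_p$ be the $p$-Wasserstein metric of a metric on $A_{-i}$ that induces the product topology. The conclusions of Theorem 3 hold when $\mathcal B_i(\pi)$ is the set of all Borel probability measures $\sigma$ on $A_{-i}$ with $\mathsf w_p(\bigotimes_{j\ne i}\pi_j,\sigma)\le r_i$.*

*Proof.* Give each $\Pi_j$ its $p$-Wasserstein metric. Repeat the proof of Lemma 1 with $\delta=\mathsf w_p(\bigotimes_{j\ne i}\pi_j,\bigotimes_{j\ne i}\pi'_j)$ and $\sigma'=(1-t)\sigma+t\bigotimes_{j\ne i}\pi'_j$. This yields the lemma with second term $4Kp\delta/r_i$. The map $\pi_{-i}\mapsto\bigotimes_{j\ne i}\pi_j$ is continuous on a compact space, hence uniformly continuous, so (E) holds. The proofs of Proposition 2 and Theorem 3 now apply unchanged. ∎

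## 5. Discussion through Examples

The first two examples explain why we use $\bar B$ in place of $B$ and why we restrict the metric. The other two involve discontinuous payoffs.

### Matching Pennies

**Proposition 5.** *Under the Euclidean metric, Matching Pennies has no $B_r$-equilibrium when $0<r_1,r_2<\sqrt2$.*

*Proof.* Describe each strategy by the probability of Heads minus that of Tails. For strategies $s,t\in[-1,1]$ we then have $u_1=st=-u_2$. The belief set of player 1 is the nondegenerate interval
$$[\alpha,\beta]=[t-\sqrt2r_1,\ t+\sqrt2r_1]\cap[-1,1].$$
Her best-case value is $s\beta$ for $s\ge0$ and $|s|(-\alpha)$ for $s\le0$. Since $\max\{\beta,-\alpha\}>0$, all her best responses are pure. The same holds for player 2.

At a pure profile one player loses. Her belief set does not contain the opponent's other pure action, so her best-case value is below $1$. Switching her action raises it to $1$. ∎

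By contrast, every finite game with convex metrics has an exact $\bar B_r$-equilibrium: take $P_i=\Pi_i$ in the proof of Proposition 2.

### A Non-convex Metric

Consider the following game, and identify each mixed strategy with the probability of action 1.

| | $a_2=1$ | $a_2=0$ |
|---|---|---|
| $a_1=1$ | $-9,\ 0$ | $11,\ -9$ |
| $a_1=0$ | $0,\ 0$ | $0,\ 11$ |

Both players use radius $1$ and the metric
$$d(t,t')=\max\big\{|t-t'|,\ 10\,|\min(t,\tfrac12)-\min(t',\tfrac12)|\big\}.$$
This metric is within a factor $10$ of the usual one, and its balls are intervals.

**Proposition 6.** *This game has no $\frac13$-$W_r$-equilibrium and no $\frac13$-$WR_r$-equilibrium.*

*Proof.* Each player has a safe action paying $0$ and a risky action paying $11-20t'$ against the opponent's strategy $t'$. Let $\rho$ be the probability of the risky action in a $\frac13$-best response to $t$.

If $t<\frac25$, the belief set lies in $[0,\frac12)$, where the risky action pays more than $1$. Under either rule, switching to the risky action gains at least $1-\rho$. So $\rho\ge\frac23$.

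If $t\ge\frac25$, the belief set is $[l,1]$ for some $l\in[\frac3{10},\frac25]$. The worst-case payoff is $-9\rho$. The worst-case regret is $\max\{9\rho,(1-\rho)(11-20l)\}$. It is at most $\frac{45}{14}$ at $\rho=\frac5{14}$, and at least $\frac{18}5>\frac{45}{14}+\frac13$ for $\rho\ge\frac25$. Under either rule, $\rho<\frac25$.

At a profile $(s,t)$ the risky probabilities are $s$ and $1-t$. If $t<\frac25$, then $s\ge\frac23$, so $t>\frac35$. If $t\ge\frac25$, then $s<\frac25$, so $t\le\frac13$. Both cases are contradictory. ∎

### Auctions with Arbitrary Tie-Breaking

Ordinary tie-breaking rules violate the hypothesis of Theorem 3(b), but the theorem still yields exact equilibria. Let $A_i=[0,1]$ and
$$u_i(a)=h_i(a_i)\,\omega_i(a)-c_i(a_i),$$
where $h_i,c_i$ are continuous and $h_i(0)\ge0\ge h_i(1)$. The winning probability $\omega_i:A\to[0,1]$ is Borel. It equals $1$ if $a_i>\max_{j\ne i}a_j$ and $0$ if $a_i<\max_{j\ne i}a_j$. A first-price auction with known values $v_i\in[0,1]$ is the case $h_i(a_i)=v_i-a_i$ and $c_i=0$.

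**Proposition 7.** *For convex, weakly continuous metrics and positive radii, the set of $W_r$-equilibria of this compact game is nonempty and independent of the tie-breaking rule.*

*Proof.* Let $\bar u_i$ be the payoff obtained by letting $i$ win all ties when $h_i(a_i)\ge0$ and lose them otherwise. Then $\bar u_i\ge u_i$, and $\bar u_i$ is upper semicontinuous in $a_i$. Let $\bar V_i^W$ be its worst-case value. By Theorem 3(b) it suffices to prove $\bar V_i^W=V_i^W$, and only the inequality $\le$ needs an argument.

Let $T_k(b)$ be the point of $[0,1]$ nearest to $b+h_i(b)/k$, and apply $T_k$ to every opponent's bid. For each fixed $a$,
$$\bar u_i(a_i,T_ka_{-i})\le u_i(a)\quad\text{for all large }k.$$
Indeed, if $a_i\ne\max_{j\ne i}a_j$ or $h_i(a_i)=0$, the two sides are eventually equal. At a tie with $h_i(a_i)>0$ we have $a_i<1$, so the tied opponents move up and $i$ loses. At a tie with $h_i(a_i)<0$ we have $a_i>0$, so they move down and $i$ eventually wins. In both cases she gets the worse outcome.

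Suppose $d(\pi_{-i},\sigma)<r_i$. The images $\sigma^k$ of $\sigma$ under $T_k$ converge weakly to $\sigma$, so they eventually lie in $\mathcal B_i(\pi)$. The reverse Fatou lemma gives
$$\bar V_i^W(x,\pi_{-i})\le\limsup_k\bar u_i(x,\sigma^k)\le u_i(x,\sigma).$$
If $d(\pi_{-i},\sigma)=r_i$, apply this to the profile $((1-t)\sigma_j+t\pi_j)_{j\ne i}$, whose distance from $\pi_{-i}$ is below $r_i$ by (1), and let $t\downarrow0$. Taking the infimum over $\sigma$ finishes the proof. ∎

### The Ladder Game

We next construct a game without approximate Nash equilibria in which the payoff of each action depends on the probabilities of at most three opposing actions. This sparsity will let us transfer the game to any convex metric. The design is inspired by the Lipschitz maps without approximate fixed points of Lin and Sternfeld (1985). Player 2 acts as the imitator of an imitation game (McLennan and Tourky 2010).

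The *levels* are $0,1,2,\dots$ and $\infty$. Player 2 chooses a level. Player 1 has one action at level $0$, one at level $\infty$, and two actions $k^-,k^+$ at every other level $k$. For strategies $x$ and $y$ of the two players, let $x_k$ and $y_k$ be the probabilities of level $k$. The payoffs are
$$
\begin{aligned}
g_1(0,y)&=0, & g_1(k^-,y)&=9y_{k-1}+10y_k+11y_{k+1}-7,\\
g_1(\infty,y)&=-7, & g_1(k^+,y)&=51y_{k-1}+50y_k+49y_{k+1}-44,\\
g_2(\infty,x)&=0, & g_2(k,x)&=x_k\qquad(k<\infty).
\end{aligned}
$$
Informally, the minus actions pull play down the ladder and the plus actions push it up.

**Proposition 8.** *The Ladder Game has no $\varepsilon_0$-Nash equilibrium for $\varepsilon_0=1/2500$, even if infinite supports are allowed.*

*Proof.* Let $U_k(y)$ be the best payoff of player 1 at level $k$, and let $v(y)=\sup_kU_k(y)\ge0$. For $1\le k<\infty$ put $S_k=y_{k-1}+y_k+y_{k+1}$. The payoffs give three facts.

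1. If $U_k(y)\ge-\frac12$, then $S_k>\frac12$. Hence any two such levels differ by at most $2$.
2. If $g_1(k^+,y)\ge-\frac12$, then $S_k\ge\frac{29}{34}>\frac56$, and so $g_1(k^-,y)>\frac12$.
3. Always $g_1(k^-,y)\le4$, while $S_k=1$ implies $g_1(k^+,y)\ge5$.

*Step 1: no $y$ supported on finitely many finite levels satisfies $U_k(y)\ge v(y)-\frac12$ throughout its support.* Suppose that $y$ does, and write $v=v(y)$.

Assume first that $v\le\frac12$. By fact 2, every plus action pays less than $-\frac12$. Let $m$ be the highest level in the support. If $m\le1$, then $S_1=1$ and $v\ge5$, so we must have $m\ge2$. Then $U_m(y)=g_1(m^-,y)\ge v-\frac12$, and by fact 1
$$g_1((m-1)^-,y)-g_1(m^-,y)=9y_{m-2}+y_{m-1}+y_m\ge S_m>\tfrac12 .$$
This produces a payoff above $v$, a contradiction.

Assume now that $v>\frac12$. Then the lowest level $m$ in the support is at least $1$. By fact 1 the support lies in $\{m,m+1,m+2\}$. Thus $S_{m+1}=1$ and $v\ge5$, and fact 3 gives $U_m(y)=g_1(m^+,y)\ge v-\frac12$. But
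$$g_1((m+1)^+,y)-g_1(m^+,y)=y_m+y_{m+1}+49y_{m+2}\ge1,$$
again a contradiction.

*Step 2.* Suppose that $(x,y)$ is an $\varepsilon_0$-Nash equilibrium, and let $G=\{k:U_k(y)\ge v(y)-\frac14\}$. Then $\infty\notin G$, and $|G|\le4$ by fact 1. Player 1 puts mass at most $4\varepsilon_0$ on levels outside $G$. So some $k\in G$ has $x_k\ge\frac14-\varepsilon_0$, whereas each action of player 2 outside $G$ pays at most $4\varepsilon_0$. The gap is at least $\frac15$, so $y$ puts mass at most $5\varepsilon_0$ outside $G$.

Let $y'$ be $y$ conditioned on $G$. Each function $g_1(a,\cdot)$ takes values in an interval of length at most $51$. Passing from $y$ to $y'$ therefore changes $v$ and every $U_k$ by at most $255\varepsilon_0$. Since $510\varepsilon_0<\frac14$, every $k\in G$ satisfies $U_k(y')\ge v(y')-\frac12$. This contradicts Step 1. ∎

Topologize each action set as a sequence converging to $\infty$. Against a fixed opposing action, all sufficiently high actions pay at most what $\infty$ pays. So the Ladder Game is a compact game whose payoffs are upper semicontinuous in the players' own actions. By Theorem 3, it has exact $W_r$- and $WR_r$-equilibria under Wasserstein metrics for all positive radii, although it has no $\varepsilon_0$-Nash equilibrium.

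## 6. The Limits of Ignorance

We now determine exactly which action sets can replace finite ones in abstract games. The main step is to find approximate coordinate functions that vary little on small balls. With them, the Ladder Game can be played on any two action sets that are not totally bounded.

**Lemma 9.** *Let $d$ be a convex metric on the finitely supported distributions over a set $X$, and suppose that $X$ is not totally bounded under $d$. For every $\eta\in(0,1)$ there are $r_0>0$, distinct points $b_1,b_2,\dots\in X$, and uniformly bounded functions $f_1,f_2,\dots:X\to\mathbb R$ such that*

*(i) $|f_k(b_l)-\mathbf 1[k=l]|\le\eta$ for all $k,l$;*

*(ii) $|f_k(x)-f_k(y)|\le\eta$ for all $k$ and all distributions $x,y$ with $d(x,y)\le r_0$.*

*Proof.* Choose $\delta>0$ and points $a_1,a_2,\dots\in X$ at pairwise distance at least $\delta$. Put $\theta=\eta/2$. Choose an integer $m\ge2$ so large that $T=1+(m-1)\theta$ satisfies $2DT^{-1/p}<\delta/2$, and set $r_0=\delta/(2m)<D$.

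*Step 1: a seminorm.* Let $E$ be the vector space of finitely supported signed measures on $X$ of total mass zero, and let
$$Q=\{x-y: d(x,y)\le r_0\}\subseteq E .$$
The set $Q$ is symmetric, and it is convex by (1). With $\tau=(r_0/D)^p$, inequality (1) gives $d(\tau x+(1-\tau)y,y)\le r_0$. So $\tau(x-y)\in Q$ for all distributions $x,y$. Every element of $E$ is a multiple of such a difference, so $Q$ is absorbing and its Minkowski functional $\nu$ is a seminorm on $E$.

*Step 2: if $a,b\in X$ and $d(a,b)\ge\delta$, then $\theta(a-b)\notin Q$.* We use a telescoping argument in the spirit of Rådström's (1952) cancellation law. Suppose that $x-y=\theta(a-b)$ and $d(x,y)\le r_0$. The signed measure $x-\theta a=y-\theta b$ is nonnegative, as the first expression shows away from $a$ and the second shows at $a$. Write it as $(1-\theta)z$ for a distribution $z$, and define distributions
$$w_k=\frac{(1-\theta)z+\theta\big(ka+(m-k)b\big)}{T},\qquad 0\le k\le m.$$
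For $k<m$ and $v_k=(ka+(m-1-k)b)/(m-1)$ we have
$$w_{k+1}=\tfrac1Tx+(1-\tfrac1T)v_k,\qquad w_k=\tfrac1Ty+(1-\tfrac1T)v_k .$$
So $d(w_k,w_{k+1})\le r_0$ by (1). Moreover $\mathrm{TV}(w_0,b)$ and $\mathrm{TV}(w_m,a)$ are at most $1/T$. By (2) and the triangle inequality, $d(a,b)\le2DT^{-1/p}+mr_0<\delta$, a contradiction.

*Step 3: separating pairs.* By Step 2, $\nu(\theta(a_s-a_t))\ge1$ whenever $s<t$. The Hahn–Banach theorem gives a linear functional $\Lambda_{s,t}$ on $E$ with $|\Lambda_{s,t}|\le\nu$ and $\Lambda_{s,t}(\theta(a_s-a_t))=1$. Define $h_{s,t}(c)=\theta\Lambda_{s,t}(c-a_t)$ for $c\in X$. Then
$$h_{s,t}(a_s)=1,\qquad h_{s,t}(a_t)=0,\qquad |h_{s,t}|\le\theta/\tau,$$
and $|h_{s,t}(x)-h_{s,t}(y)|\le\theta$ whenever $d(x,y)\le r_0$.

*Step 4: from pairs to coordinates.* Partition $[-\theta/\tau,\theta/\tau]$ into finitely many intervals of length at most $\eta$. Color each triple $s<t<e$ by the ordered pair of intervals containing $h_{s,t}(a_e)$ and $h_{t,e}(a_s)$. By Ramsey's theorem, all triples from some infinite set of indices have the same color $(I,J)$. Keep only these indices and renumber them in order. Put
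$$b_k=a_{2k},\qquad f_k=h_{2k,2k+1}-h_{2k-1,2k}.$$
The $f_k$ are uniformly bounded and satisfy (ii), and $f_k(b_k)=1$. If $l>k$, then $f_k(b_l)$ is a difference of two numbers in $I$. If $l<k$, it is a difference of two numbers in $J$. This proves (i). ∎

**Theorem 10.** *Fix nonempty sets $A_1,\dots,A_n$, convex metrics $d_j$ on their finitely supported distributions, and $\star\in\{W,WR,\bar B\}$. The following are equivalent.*

*(a) For all bounded payoffs, all positive radii and all $\varepsilon>0$, the abstract game has an $\varepsilon$-$\star_r$-equilibrium.*

*(b) At most one of the spaces $(A_j,d_j)$ is not totally bounded.*

*Moreover, if (b) fails, there are a single bounded game and constants $\varepsilon,r_0>0$ such that no $\varepsilon$-$\star_r$-equilibrium exists for any of the three rules and any radii in $(0,r_0]$.*

*Proof.* Suppose that $A_j$ is totally bounded, and let $F$ be a finite $\delta$-net of it. By (1), moving every atom of a strategy to a nearest point of $F$ moves the strategy by at most $\delta$. By (2), the distributions on $F$ form a totally bounded set. As $\delta$ is arbitrary, $\Pi_j$ is totally bounded. So (b) implies (a) by Proposition 2.

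Now suppose that $A_1$ and $A_2$ are not totally bounded. Let $\eta=\varepsilon_0/1000$, with $\varepsilon_0$ from Proposition 8. Throughout the rest of the proof, $\{i,j\}=\{1,2\}$.

*The game.* Apply Lemma 9 to $A_1$ and $A_2$, and let $r_0$ be the smaller of the two radii obtained. Index the points $b_j^m$ and functions $f_j^m$ for $A_j$ by the countably many actions $m$ of player $j$ in the Ladder Game. Call the points $b_j^m$ *named* actions, and let $C$ bound all $|f_j^m|$.

The ladder payoff of player $i$ for action $\ell$ against action $m$ has the form $g_i(\ell,m)=c_i(\ell)+w_i(\ell,m)$. Here $|c_i(\ell)|\le44$, at most three of the numbers $w_i(\ell,\cdot)$ are nonzero, and $\sum_m|w_i(\ell,m)|\le150$. Define
$$u_i(b_i^\ell,a_{-i})=c_i(\ell)+\sum_mw_i(\ell,m)\,f_j^m(a_j).$$
These payoffs are bounded in absolute value by $K=44+150C$. Every unnamed action of player $i$ pays her $-H$, where $H>K$ is so large that
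$$\mu:=\frac{601\eta}{H-K}\le\frac{\eta}{4K}.$$
All other players receive $0$. They do not affect $u_1$ or $u_2$, so we omit them from the notation. Lemma 9(i) gives
$$|u_i(b_i^\ell,b_j^m)-g_i(\ell,m)|\le150\eta. \tag{4}$$

*From distance-based to Nash equilibria.* Let $r_1,r_2\le r_0$, and suppose that $\pi$ is an $\eta$-$\star_r$-equilibrium. Each $\sigma\in\mathcal B_i(\pi)$ satisfies $d_j(\pi_j,\sigma_j)\le r_0$. By Lemma 9(ii),
$$|u_i(x,\sigma_j)-u_i(x,\pi_j)|\le150\eta\qquad\text{for all }x\in\Pi_i,$$
and hence $|M_i(\sigma_j)-M_i(\pi_j)|\le150\eta$. Under each of the three rules, $V_i^\star(x,\pi_{-i})$ is therefore within $300\eta$ of $u_i(x,\pi_j)$ plus a term independent of $x$. Consequently $\pi$ is a $601\eta$-Nash equilibrium.

*Back to the ladder.* Replacing an unnamed action by a named one gains at least $H-K$. So $\pi_i$ puts mass at most $\mu<1$ on unnamed actions. Let $\pi'_i$ be $\pi_i$ conditioned on the named actions. For every $\ell$,
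$$u_i(\pi'_i,\pi_j)\ge u_i(\pi_i,\pi_j)\ge u_i(b_i^\ell,\pi_j)-601\eta .$$
Replacing $\pi_j$ by $\pi'_j$ changes each of the two outer payoffs by at most $2K\mu\le\eta/2$. By (4), replacing $u_i$ by $g_i$ then changes each by at most $150\eta$. Thus $(\pi'_1,\pi'_2)$ is a $902\eta$-Nash equilibrium of the Ladder Game. Since $902\eta<\varepsilon_0$, this contradicts Proposition 8. The last assertion therefore holds with $\varepsilon=\eta$, and in particular (a) fails. ∎

Under the Euclidean, total variation and Hellinger metrics, distinct actions are at a fixed positive distance. Condition (b) then says that at most one player has infinitely many actions. Under Wasserstein metrics, it says that at most one ground space is not totally bounded. It holds, for example, whenever the action sets are bounded subsets of Euclidean spaces.

## 7. Conclusion and Future Avenues

For convex metrics and positive radii, distance-based equilibria exist under weaker conditions than Nash equilibria. In compact games with weakly continuous metrics, exact worst-case and worst-case-regret equilibria need only bounded Borel payoffs that are upper semicontinuous in each player's own action. In abstract games, total boundedness of all but one action set is necessary and sufficient for approximate equilibria to exist for all bounded payoffs and all positive radii.

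Several questions remain. The necessity part of Theorem 10 concerns finitely supported strategies and small radii, and we have not determined how large the radius can be in a counterexample. Proposition 7 suggests looking for a general condition for exact existence that is weaker than upper semicontinuity. It would also be interesting to describe the limits of the equilibria of Theorem 3 as the radii vanish, and to compare them with the sharing-rule solutions of Simon and Zame.
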